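\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,xspace,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mypara}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\myremark}{\medskip\noindent\emph{Remark.}\ }
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\ER}{\ensuremath{\exists\mathbb{R}}\xspace}
\newcommand{\PlP}{$\mathcal P$\xspace}
\newcommand{\PlQ}{$\mathcal Q$\xspace}
\newcommand{\etal}{\emph{et al.}\xspace}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{On the Hardness of One-Round Discrete Voronoi Games\\ with Voters on Two Parallel Lines}
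\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the one-round discrete Voronoi game on a multiset $V$ of $n$ voters in the Euclidean plane, player \PlP places $k$ points and player \PlQ answers with $\ell$ points. Every voter goes to the owner of the nearest point, with ties going to \PlP. De Berg, Kisfaludi-Bak and Mehr showed that the number of voters \PlP can secure is computable in polynomial time when the voters lie on a line.

We show that one more line makes the game hard. For voters on two parallel lines, with $k$ part of the input, deciding whether \PlP can secure a given number of voters is \ER-hard, and hence NP-hard, already for $\ell=1$. When $\ell$ is also part of the input, the same holds for deciding whether he can secure half of them. We further show that, under the Exponential Time Hypothesis, the case $\ell=1$ requires $n^{\Omega(k)}$ time for every large fixed $k$, even if the second line carries at most $k$ voters. This matches the known $n^{O(k)}$ bound for $\ell=1$ and arbitrary voters in the plane. Finally, we prove containment in \ER for any fixed number of parallel lines, so the game is \ER-complete for every fixed number $m\geq 2$ of such lines.
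\end{abstract}

\section{Introduction}
A Voronoi game models two competitors who open facilities for customers that always visit the nearest one. In the original game of Ahn~\etal~\cite{ahn} the players take turns and the customers form a continuous region. Cheong~\etal~\cite{cheong} proposed the one-round version, in which one player opens all his facilities before the other opens any. With finitely many customers, this version is known in location theory as the $(r|p)$-centroid problem~\cite{hakimi}.

\mypara{The game.}
We use the notation of De Berg, Kisfaludi-Bak and Mehr~\cite{bkm}. The input contains a multiset $V$ of $n$ points in $\Reals^2$ with rational coordinates, the \emph{voters}. Each copy of a voter is listed separately. Player \PlP chooses a set $P$ of $k$ points, his \emph{strategy}, after which player \PlQ chooses a set $Q$ of $\ell$ points. She wins the voters $v$ with $\dist(v,Q)<\dist(v,P)$, where distances are Euclidean, and he keeps the others. The value of the game is
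\[
\Gamma_{k,\ell}(V) := \max_{|P|=k}\ \min_{|Q|=\ell}\ \big|\{v\in V : \dist(v,P)\leq\dist(v,Q)\}\big| ,
\]
and \PlP has a \emph{winning strategy} if $\Gamma_{k,\ell}(V)\geq n/2$. We will restrict the positions of the voters, but both players may always use the whole plane. For collinear voters this freedom is useless, as projecting a point onto the line of the voters brings it closer to all of them. Collinear instances are therefore instances of the game in $\Reals^1$.

\mypara{Previous work.}
For the game in $\Reals^1$, Banik~\etal~\cite{banik} gave an algorithm for $k=\ell$ whose running time is exponential in $k$. De Berg~\etal~\cite{bkm} then computed $\Gamma_{k,\ell}(V)$ in $O(kn^4)$ time for all $k$ and $\ell$. For $\ell=1$, Maharaj~\cite{maharaj} recently obtained $O(n\log n)$ time, improving on Lazar and Tamir~\cite{lazar}. Spoerhase and Wirth~\cite{spoerhase} proved NP-hardness on a path, but for unbounded $\ell$ and with voter weights written in binary.

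In the plane the problem is $\Sigma_2^P$-hard when $k$ and $\ell$ are part of the input. This was shown for the $(r|p)$-centroid problem by Davydov~\etal~\cite{davydov}, and for the existence of a winning strategy by De Berg~\etal~\cite{bkm}, who spread the voters over a planar drawing of a formula. The latter paper also places the problem in $\exists\forall\Reals$ and solves the planar case in $n^{O(k\ell)}$ time. (The algorithm is stated for the threshold $n/2$. Other thresholds correspond to other outputs of the sorting network it uses.) For $\ell=1$ there are several bounds on the fraction of the voters that \PlP can always keep~\cite{banik-nets,bw}, but we know of no hardness result for $\ell=1$ in the Euclidean plane.

One may thus hope that the polynomial-time algorithm extends to voters on a few parallel lines, or at least to the case $\ell=1$ on such inputs. The hope is supported by the fact, proved in Section~\ref{sec:containment}, that the best reply of \PlQ can still be found by dynamic programming.

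\mypara{Our results.}
We show that no such extension exists, unless $\mathrm{P}=\ER$. Here \ER is the class of problems that reduce in polynomial time to the existential theory of the reals; it contains NP, and we refer to~\cite{compendium} for background. For voters on two parallel lines we prove that deciding whether $\Gamma_{k,1}(V)\geq\gamma$, for given $k$ and $\gamma$, is \ER-hard. So is deciding whether \PlP has a winning strategy, for given $k$ and $\ell$ (Theorem~\ref{thm:er}). For any fixed number of parallel lines these problems lie in \ER (Theorem~\ref{thm:member}), so the classification is exact.

We also determine how far the $n^{O(k)}$ algorithm for $\ell=1$ can be improved. Under the Exponential Time Hypothesis (ETH) its exponent is optimal up to a constant factor, even when all but $k$ of the voters are collinear (Theorem~\ref{thm:eth}). In other words, $k$ voters off the line raise the complexity from $O(n\log n)$ to $n^{\Theta(k)}$.

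Both lower bounds come from one construction. Heavy groups of voters on the bottom line confine each point of \PlP to a tiny segment, and its position on that segment is a real variable. The top line is very far away and carries only a few voters. A point of \PlQ slightly above the bottom line then wins a long stretch of the top line, and the end of that stretch depends on a distant point of \PlP. This lets us link any two variables, with no need for planarity.

The links are one-sided and nonlinear, and they give us neither exact copying nor exact addition. What we get is circuits over a single monotone function $g(x,y)$. To compute with it we borrow an idea of Miltzow and Schmiermann~\cite{ms}: when all variables are extremely small, the second-order Taylor terms of a curved constraint can replace multiplication. Their theorems assume an exact addition constraint, so we cannot apply them. Instead we cancel the linear terms of $g$ by symmetry, and show that the quadratic terms that remain generate all quadratic forms.

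\section{Simulating circuits on two lines}\label{sec:circuits}

\subsection{Notation and basic properties}
Fix a strategy $P$. As in~\cite{bkm}, we associate with a voter $v$ the open disk $D_v$ with center $v$ and radius $\dist(v,P)$. A point $q$ \emph{wins} $v$ if $q\in D_v$. Following~\cite{maharaj}, we call $P$ \emph{$\tau$-safe} if no single point wins more than $\tau$ voters. Thus $\Gamma_{k,1}(V)\geq n-\tau$ if and only if there is a $\tau$-safe strategy with $k$ points. A \emph{cluster} of \emph{weight} $i$ consists of $i$ coinciding voters.

The \emph{bottom line} is the $x$-axis, whose points we identify with real numbers. Part (iii) of the next observation is the basic fact about the game on a line~\cite{banik,spoerhase}.

\begin{observation}\label{obs:basic}
\leavevmode
\begin{enumerate}
\item[(i)] The set of points strictly closer to a point $q$ than to $P$ is convex and disjoint from $P$.
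\item[(ii)] If $p$ is not on a closed segment, then the point of the segment nearest to $p$ is strictly closer than $p$ to both endpoints.
\item[(iii)] Let $P$ lie on the bottom line, let $p<p'$ be consecutive in $P$, and let $v,v'$ be voters with $p<v\leq v'<p'$. Some point wins both $v$ and $v'$ if and only if $2(v'-v)<p'-p$.
\end{enumerate}
\end{observation}
\begin{proof}
The set in (i) is an intersection of open halfplanes (or empty, if $q\in P$), and (ii) is a standard property of the projection onto a convex set. In (iii), the radii of $D_v$ and $D_{v'}$ are at most $v-p$ and $p'-v'$, so the inequality is necessary. It is sufficient if the radii attain these bounds. If they do not, then $v$ and $v'$ have a common nearest point in $P$, and one disk contains the other.
\end{proof}

The construction has one integer parameter $L$, which bounds its width. We always assume that $L$ exceeds a suitable absolute constant $L_0$. Asymptotic estimates in this section refer to $L\to\infty$ and have absolute implied constants. Put $t:=L^8$ and $\rho:=L^{-6}$, and define the rational numbers
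\[
h:=t-\frac1{4t},\qquad H:=t+\frac1{4t},\qquad
d:=\frac{10H^2}{H^2+25},\qquad e:=\frac{H(H^2-25)}{H^2+25},\qquad r:=h-e .
\]
They satisfy
\[
H^2=h^2+1=d^2+e^2,\qquad 10-o(1)\leq d<10,\qquad r=(49.5+o(1))/t .
\]
The \emph{top line} is the line $y=h$, and the voters on it are \emph{top voters}. Let
\[
f(x):=\sqrt{h^2+(1+x)^2}-H .
\]
For $\sigma=\pm1$, the distance from $(c-\sigma,h)$ to the point $c+z$ of the bottom line is $H+f(\sigma z)$. On $[-\rho,\rho]$ the function $f$ is increasing and satisfies $|f(x)|\leq 2|x|/t$.

\begin{observation}\label{obs:top}
Let $D$ be the open disk with center $(u,h)$ and radius $H+f(z)$, where $|z|\leq\rho$. Let $|c-u|\leq L$, and let $q=(x,y)$ be within distance $3\rho$ of the point $c$ of the bottom line. If $(c-u)^2\leq 2hy$ then $q\in D$, and if $(c-u)^2\geq 2hy+2$ then $q\notin D$.
\end{observation}
\begin{proof}
We have $q\in D$ if and only if $(x-u)^2+y^2<2hy+(1+z)^2$. Since $L\rho=o(1)$, the left-hand side is $(c-u)^2+o(1)$. The right-hand side is $2hy+1+o(1)$.
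\end{proof}

\subsection{The gate function}
For $x,y\in[-\rho,\rho]$, let $K(x,y)$ be the intersection of the open disks with centers $(-d,h)$ and $(d,h)$ and radii $H+f(x)$ and $H+f(y)$, respectively. By Observation~\ref{obs:top} it contains the point $(0,50/h)$, so
\begin{equation}\label{eq:lens}
\dist(0,K(x,y))\leq 50/h .
\end{equation}
We define
\[
G(x,y):=r-\dist(0,K(x,y))\qquad\text{and}\qquad g(x,y):=G(f(x),f(y)).
\]
Both functions are symmetric, and non-decreasing in each argument. We call $g$ the \emph{gate function}. Near the origin we also use its symmetrization
\[
E(x,y):=g\big(g(x,y),\,g(-x,-y)\big).
\]
The next lemma says that $g$ is close to a scaled sum and that $E$ is close to an indefinite quadratic form.

\begin{lemma}\label{lem:gate}
There are positive numbers $s,\alpha,\beta=o(1)$, each given by a fixed rational function of $L$ with rational coefficients, and there is an absolute integer constant $c_1\geq 8$, such that the following holds for $\Lambda:=L^{c_1}$. If $\mu:=\max(|x|,|y|)\leq1/\Lambda$, then
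\begin{enumerate}
\item[(i)] $|g(x,y)|\leq\mu$ and $|g(x,y)-s(x+y)|\leq\Lambda\mu^2$;
\item[(ii)] $|E(x,y)-\alpha(x+y)^2+\beta(x-y)^2|\leq\Lambda\mu^4$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first fix $L$ and compute Taylor expansions at the origin, writing $O_j$ for terms of degree at least $j$. Let the two disks defining $K$ have radii $H+a+b$ and $H+a-b$, and let $T=(\xi,h-\eta)$ be the lower intersection point of their boundaries. For $a=b=0$ we have $T=(0,r)$, and the vector $-T$ is a positive combination of the two outward normals $(\pm d,-e)$ at $T$. This persists for small $a$ and $b$, so the distance from the origin to $K$ is then $|T|$. Subtracting and adding the equations of the two circles gives
\[
\xi=\frac{b(H+a)}{d}\qquad\text{and}\qquad
\eta^2=(H+a)^2+b^2-d^2-\xi^2=e^2+2Ha+a^2-\frac{e^2}{d^2}\,b^2+O_3 .
\]
Hence $|T|$ is analytic near $a=b=0$, and
\[
\eta=e+\frac He\,a-\frac{d^2}{2e^3}\,a^2-\frac{e}{2d^2}\,b^2+O_3,
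\qquad |T|=h-\eta+\frac{\xi^2}{2r}+O_3 .
\]
It follows that
\begin{equation}\label{eq:tip}
r-|T|=\frac He\,a-\frac{d^2}{2e^3}\,a^2-\frac{e+H^2/r}{2d^2}\,b^2+O_3 .
\end{equation}
We obtain $g(x,y)$ by setting $a+b=f(f(x))$ and $a-b=f(f(y))$. From $f(x)=x/H+h^2x^2/(2H^3)+O_3$ we get $f(f(x))=x/H^2+\chi x^2+O_3$, where $\chi:=h^2(H+1)/(2H^5)$. Thus
\[
a=\frac{x+y}{2H^2}+\frac{\chi}{4}\big((x+y)^2+(x-y)^2\big)+O_3,\qquad b=\frac{x-y}{2H^2}+O_2 .
\]
Substituting into \eqref{eq:tip} yields $g(x,y)=s(x+y)+A(x+y)^2-B(x-y)^2+O_3$, with
\[
s=\frac1{2eH},\qquad A=\frac{\chi H}{4e}-\frac{d^2}{8e^3H^4},\qquad
B=\frac{e+H^2/r}{8d^2H^4}-\frac{\chi H}{4e}.
\]
We have $e,H=\Theta(t)$, $\chi=\Theta(t^{-2})$ and $r=\Theta(t^{-1})$. So $s$, $A$ and $B$ are positive, with $s,A=\Theta(t^{-2})$ and $B=\Theta(t^{-1})$.

As $g$ is symmetric, $E(-x,-y)=E(x,y)$, and $E$ has no terms of odd degree. The two arguments of the outer $g$ in $E$ have sum $2A(x+y)^2-2B(x-y)^2+O_4$ and difference $2s(x+y)+O_3$. Therefore
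\[
E(x,y)=\alpha(x+y)^2-\beta(x-y)^2+O_4,\qquad\text{where }\alpha:=2s(A-2sB)\text{ and }\beta:=2sB .
\]
Here $\beta>0$, and $\alpha>0$ because $sB=\Theta(t^{-3})$.

It remains to bound the remainders uniformly. Everything above makes sense for real $L$. By Taylor's theorem and because $2s<1$, for each large real $L$ there is some $\Lambda\geq t$ for which (i) and (ii) hold, and then they hold for every larger $\Lambda$ too. The infimum of the valid $\Lambda$ is first-order definable from $L$, so it is a semialgebraic function of $L$. For large arguments, a semialgebraic function of one variable is bounded by a fixed power of that variable~\cite[Proposition~2.6.1]{bcr}. This gives $c_1$.
\end{proof}

\begin{definition}\label{def:circuit}
A \emph{circuit} is a sequence of \emph{nodes}, consisting of inputs followed by gates. An \emph{input} takes its value in a given closed interval with rational endpoints, possibly a single point, contained in $[-1/\Lambda,1/\Lambda]$. A \emph{gate} has two arguments, each of which is an input, the negative of an input, or an earlier gate. Its value is $g$ applied to the values of its arguments. A gate that is not an argument of another gate is an \emph{output}. An assignment to the inputs is \emph{satisfying} if every output has value at most $0$.
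\end{definition}

By Lemma~\ref{lem:gate}(i), all values in a circuit lie in $[-1/\Lambda,1/\Lambda]$.

\begin{observation}\label{obs:tree}
Consider a complete binary tree of gates of depth $D$ whose leaves have values $z_1,\ldots,z_{2^D}$ with $|z_i|\leq\mu\leq1/\Lambda$. The value $F$ of its root satisfies $|F-s^D\sum_i z_i|\leq D\Lambda\mu^2$.
\end{observation}
\begin{proof}
All values in the tree are at most $\mu$ in absolute value. Each level multiplies the error bound by $2s\leq1$ and adds at most $\Lambda\mu^2$ to it.
\end{proof}

\subsection{Turning a circuit into a multiset of voters}\label{sec:construction}
Consider a circuit with nodes $1,\ldots,N$, where $100(N+1)\leq L$. We will create at most $4N$ top voters, all of multiplicity one. Let $\omega:=4N+1$, and let $\tau\geq2\omega$ be an even integer.

The voters on the bottom line are organized in \emph{sites}. A site consists of a point $c$ of the bottom line, its \emph{base}, together with a \emph{left cluster} and a \emph{right cluster}. Both clusters lie in $[c-\rho,c+\rho]$ and have weight more than $\tau/2$. A \emph{passive} cluster has weight $\tau/2+1$. Node $j$ gets a \emph{main site} with base $c=100j$, and two top voters at $(c\pm1,h)$. The rest of the construction is as follows.

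\begin{description}
\item[Input gadgets.] If node $j$ is an input with interval $[a,a']$, then its main site has passive clusters at $c+a$ and $c+a'$.

\item[Gate gadgets.] If node $j$ is a gate, then the right cluster of its main site lies at $w:=c+r$ and has weight $\tau-3$. If the gate is an output, the left cluster lies at $c$ and has weight $\tau+1$. Otherwise it lies at $c-\rho$ and is passive. We add two more top voters at $(w\pm d,h)$, and two more sites with bases $w\pm d+1$. These sites are the \emph{ports} of the gate, one for each argument.

\item[Wire gadgets.] Consider a port with base $b$ whose argument is $\sigma$ times node $i$, where $\sigma=\pm1$. Its \emph{source} is the top voter with $x$-coordinate $u:=100i-\sigma$. Put
\[
\Delta:=b-u\qquad\text{and}\qquad r_b:=\frac{\Delta^2-1}{2(H-\Delta)} .
\]
The \emph{window} $W_b$ is the set of top voters whose $x$-coordinate differs from $b$ by at most $|\Delta|$. The right cluster of the port lies at $b+r_b$ and has weight $\tau+1-|W_b|$. Its left cluster lies at $b-\rho$ and is passive.
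\end{description}

Let $V$ be the resulting multiset, and let $k\leq3N$ be the number of sites. Modulo $100$ and up to $o(1)$, the bases lie at $-9$, $0$ and $11$, and the top voters have $x$-coordinates $\pm1$ and $\pm10$. In particular, the bases are more than $8$ apart.

We need three facts about a wire. First, $80\leq|\Delta|\leq L$, and therefore $1/t\leq r_b\leq\rho$. Second, $(\Delta+r_b)^2+h^2=(H+r_b)^2$, so the right cluster is at distance exactly $H+r_b$ from the source. Third, the range $[b-|\Delta|,b+|\Delta|]$ has one end at $u$ and the other at $2b-u$, which is $-18\pm1$ or $22\pm1$ modulo $100$, up to $o(1)$. Hence the $x$-coordinate $u'$ of any top voter other than the source is at distance at least $1$ from both ends, and
\begin{equation}\label{eq:window}
\big|(b-u')^2-\Delta^2\big|\geq80 .
\end{equation}

Call a strategy \emph{regular} if it consists of one point for each site, lying on the closed segment between the two clusters of the site. If this point is $c+z$, where $c$ is the base, then $z$ is the \emph{displacement} of the site.

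\begin{lemma}\label{lem:regular}
Every $\tau$-safe strategy with $k$ points is regular.
\end{lemma}
\begin{proof}
The two clusters of a site have total weight more than $\tau$. If $P$ had no point within distance $1$ of a base, then the base would win both clusters. Since there are $k$ sites, exactly one point $p\in P$ lies within distance $1$ of each base, and $p$ is the nearest point of $P$ for both clusters of that site. By Observation~\ref{obs:basic}(ii), $p$ must lie on the segment between them.
\end{proof}

Let $P$ be regular. For each voter, the nearest point of $P$ is the one of the site with the nearest base. So the source of a wire has a disk of radius $H+f(\sigma z_i)$, where $z_i$ is the displacement of the main site of node $i$. Likewise, the top voter next to a port with displacement $z$ has a disk of radius $H+f(z)$. By Observation~\ref{obs:basic}(i) and (iii), no point wins two clusters on the bottom line. We call a cluster \emph{exposed} if some point wins it and wins more than $\tau$ voters in total.

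\begin{lemma}\label{lem:gadgets}
Let $P$ be regular.
\begin{enumerate}
\item[(i)] Consider a port with displacement $z$ whose argument is $\sigma$ times node $i$. Its right cluster is exposed if and only if $z<f(\sigma z_i)$.
\item[(ii)] Consider a gate whose main site has displacement $z$ and whose ports have displacements $z'$ and $z''$. The right cluster of the main site is exposed if and only if $z<G(z',z'')$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $w=b+r_b$ be the cluster and let $v$ be the source. The disk $D_w$ has radius $r_b-z$, and the distance from $w$ to $D_v$ is $R:=r_b-f(\sigma z_i)>0$. So $D_w$ meets $D_v$ if and only if $z<f(\sigma z_i)$. Since $L^3/t=o(1)$ and $|f(\sigma z_i)|\leq2\rho/t$, we have
\[
2hR=\Delta^2-1+o(1).
\]

Suppose that the disks meet. Let $T$ be the point on the boundary of $D_v$ nearest to $w$; then $T\in D_w$. The height of $T$ is $y=Rh/(H+r_b)$, so also $2hy=\Delta^2-1+o(1)$. By \eqref{eq:window} and Observation~\ref{obs:top}, $T$ wins all voters of $W_b$ other than $v$. The disks are open, so a point of $D_v$ close to $T$ wins the cluster and all of $W_b$. These are $\tau+1$ voters.

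Suppose that the disks do not meet, and let $q\in D_w$. Then $q$ does not win $v$. Its height is less than $R$, so by \eqref{eq:window} and Observation~\ref{obs:top} it wins no top voter outside $W_b$. Hence it wins at most $\tau$ voters.

(ii) Let $w=c+r$, and let $K$ be the intersection of the disks of the voters $(w\pm d,h)$. The disk $D_w$ has radius $r-z$, and $\dist(w,K)=r-G(z',z'')$. So $D_w$ meets $K$ if and only if $z<G(z',z'')$. By Observation~\ref{obs:basic}(i), a point of $D_w\cap K$ also wins the voters $(c\pm1,h)$, which makes $\tau+1$ voters in total. If $D_w$ misses $K$, then its radius is at most $50/h$ by \eqref{eq:lens}. By Observation~\ref{obs:top}, a point of $D_w$ then wins no top voter of another node. It wins at most three of the four top voters of the gate, and so at most $\tau$ voters.
\end{proof}

\begin{lemma}\label{lem:simulation}
In every $\tau$-safe strategy with $k$ points, the displacements of the input sites form a satisfying assignment. Conversely, every satisfying assignment arises in this way.
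\end{lemma}
\begin{proof}
Let $P$ be $\tau$-safe. It is regular, so the displacement of each input site lies in the interval of that input. Consider a gate $j$ whose arguments are $\sigma$ times node $i$ and $\sigma'$ times node $i'$. No cluster is exposed, so Lemma~\ref{lem:gadgets} and the monotonicity of $G$ give
\[
z_j\geq G\big(f(\sigma z_i),f(\sigma' z_{i'})\big)=g(\sigma z_i,\sigma' z_{i'}).
\]
Only inputs are negated and $g$ is non-decreasing, so by induction $z_j$ is at least the value of gate $j$. If $j$ is an output, then $P$ must occupy the cluster of weight $\tau+1$ at its base. Hence $z_j=0$, and the value of $j$ is at most $0$.

Now take a satisfying assignment. Give the main site of each output displacement $0$, and give every other main site the value of its node. Give each port the displacement $f(x)$, where $x$ is the value of its argument. All displacements are at most $1/\Lambda\leq1/t$ in absolute value, so the strategy is regular. A point that wins no cluster on the bottom line, or only a passive one, wins at most $\tau/2+1+4N\leq\tau$ voters. The clusters of weight $\tau+1$ are occupied. The remaining clusters are not exposed, by Lemma~\ref{lem:gadgets}. So the strategy is $\tau$-safe.
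\end{proof}

\subsection{Giving the players more points}
Let $V$ be any multiset of voters that contains a cluster of weight more than $\tau$. Choose $M$ integer points on the bottom line, at distance at least $10$ from each other and more than $2\diam(V)+10$ from $V$. For each chosen point $c$, add clusters of weight $\tau$ at $c-1$, $c$ and $c+1$. We denote the result by $V_M$.

\begin{lemma}\label{lem:padding}
Statements (a) and (b) below are equivalent. If $1\leq\ell\leq2M-k-1$, then they are also equivalent to (c).
\begin{enumerate}
\item[(a)] $V$ has a $\tau$-safe strategy with $k$ points.
\item[(b)] $V_M$ has a $\tau$-safe strategy with $k+M$ points.
\item[(c)] $\Gamma_{k+M,\ell}(V_M)\geq|V_M|-\ell\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
In a $\tau$-safe strategy for $V$ or $V_M$, some voter of $V$ is within distance $\diam(V)$ of $P$, as otherwise one point wins all of $V$. So all disks $D_v$ with $v\in V$ have radius at most $2\diam(V)$. Given (a), add the $M$ chosen points to the strategy. The disk of each new cluster then meets no other disk, which gives (b). Given (b), each chosen point has a point of $P$ within distance $2$, since it would otherwise win three clusters. None of these $M$ points of $P$ is nearest to a voter of $V$, and removing them gives (a).

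Clearly (b) implies (c). If (b) fails, then against any $P$ some point $q$ wins more than $\tau$ voters. At least $3M-(k+M)\geq\ell+1$ new clusters are unoccupied, and \PlQ wins such a cluster by playing on it. If $q$ wins at most one new cluster, she plays $q$ and takes $\ell-1$ new clusters that $q$ does not win. If $q$ wins two new clusters, she plays $q$ and takes $\ell-1$ other new clusters. In both cases she wins more than $\ell\tau$ voters, so (c) fails.
\end{proof}

\section{\texorpdfstring{$\exists\Reals$}{ER}-Hardness for two lines}\label{sec:er}
We first show that a circuit can test the sign of a quadratic form, up to an error of order four. Let $C:=2^L$, and let $\|x\|$ denote the maximum norm. We assume that the circuit has an input fixed to $0$.

\begin{lemma}\label{lem:forms}
Let $x$ be a tuple of at most eight inputs, let $\Phi(x)$ be a quadratic form with integer coefficients in $[-2,2]$, and let $y$ be $0$ or the negative of an input. In time polynomial in $L$ we can construct $O(\log L)$ gates with a single output $F$ such that, for some constant $\lambda>0$ and all values of the inputs,
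\[
|\lambda F-y-\Phi(x)|\leq C\,(y^2+\|x\|^4).
\]
\end{lemma}
\begin{proof}
Let $\psi(a,b):=\alpha(a+b)^2-\beta(a-b)^2$. Then
\[
\psi(a,\pm b)=\pm2(\alpha+\beta)ab+(\alpha-\beta)(a^2+b^2),\qquad
\psi(a,a)=4\alpha a^2,\qquad \psi(a,-a)=-4\beta a^2 .
\]
Since $\alpha,\beta>0$, we can write $\Phi$ as a positive combination of $O(1)$ forms $\psi(x_i,\pm x_j)$: we match the mixed terms using the first identity, and then correct the squares using the other two. The coefficients are rationals with $O(\log L)$ bits. Clearing denominators gives
\[
n_0\Phi=n_1\psi_1+\cdots+n_J\psi_J ,
\]
where $J=O(1)$, each $\psi_i$ is one of these forms, and the $n_i$ are positive integers bounded by $L^{O(1)}$. Let $E_i$ be $E$ applied to the arguments of $\psi_i$, which takes three gates. By Lemma~\ref{lem:gate}(ii),
\[
|E_i-\psi_i|\leq\Lambda\|x\|^4\qquad\text{and}\qquad |E_i|\leq4(\alpha+\beta)\|x\|^2+\Lambda\|x\|^4\leq\|x\|^2 .
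\]

Take a complete binary tree of gates with the least depth $D\geq1$ such that $2^D\geq n_0+\cdots+n_J$, so $D=O(\log L)$. From left to right, label $n_0$ leaves by $y$, then $n_i$ leaves by $E_i$ for $i=1,\ldots,J$, and the remaining leaves by $0$. The labels form $O(1)$ runs. A subtree either lies within one run or contains a boundary between two runs, so each level has only $O(1)$ differently labeled subtrees. Building each of them once, we obtain the value $F$ of the root with $O(\log L)$ gates.

Let $\lambda:=1/(n_0s^D)$. Observation~\ref{obs:tree} with $\mu=\max(|y|,\|x\|^2)$ gives
\[
|\lambda F-y-\Phi(x)|\leq\lambda D\Lambda\,(y^2+\|x\|^4)+2^D\Lambda\|x\|^4 .
\]
Finally, $\lambda D\Lambda+2^D\Lambda\leq 2^{O(\log^2L)}\leq C$.
\end{proof}

We call the gates of Lemma~\ref{lem:forms} the \emph{test} for $y+\Phi(x)$, and say that it is \emph{passed} if $F\leq0$. Thus
\begin{equation}\label{eq:test}
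y+\Phi(x)\leq-C(y^2+\|x\|^4)\ \Longrightarrow\ \text{the test is passed}\ \Longrightarrow\ y+\Phi(x)\leq C(y^2+\|x\|^4).
\end{equation}
It is important that $\|x\|$ only involves the inputs of this particular test.

\mypara{The reduction.}
We reduce from the realizability of simple order types. An instance prescribes an orientation, clockwise or counterclockwise, for each triple of $\nu\geq 3$ labeled points, and asks whether such points exist in the plane. This problem is \ER-complete~\cite{mnev,shor}; see also~\cite{matousek}. The orientation of a triple is the sign of a determinant, which is a quadratic form in six coordinates with coefficients $\pm1$. So an instance is a system of strict inequalities
\begin{equation}\label{eq:ordertype}
\Phi_j(x_1,\ldots,x_{2\nu})<0\qquad\text{for }1\leq j\leq\tbinom{\nu}{3}.
\end{equation}
Goodman~\etal~\cite{gps} showed that every realizable simple order type can be realized on an integer grid of doubly exponential size. That is, there is an integer constant $c_2$ such that, if \eqref{eq:ordertype} is solvable, it has an integer solution $x^*$ with $\|x^*\|\leq R$, where $R:=2^{2^{m-2}}$ and $m:=\nu^{c_2}+2$.

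Let $\delta:=1/(100C)$, and note that $\delta\leq1/\Lambda$. Besides the constant $0$, our circuit has the inputs
\[
x_1,\ldots,x_{2\nu}\in[-\delta,\delta],\qquad \eps_0=\delta,\qquad \eps_1,\ldots,\eps_{m+1}\in[0,\delta].
\]
Its gates form tests for the following expressions:
\begin{enumerate}
\item[(T1)] $-\eps_{i+1}+\eps_i^2$, for $0\leq i\leq m$;
\item[(T2)] $z^2-2\eps_m^2$, for each $z\in\{x_1,\ldots,x_{2\nu},\eps_{m+1}\}$;
\item[(T3)] $\Phi_j(x)+\eps_m\eps_{m+1}$, for each $j$.
\end{enumerate}
The circuit has $N\leq\nu^{O(1)}\log L$ nodes. We can therefore choose $L$ polynomial in $\nu$ such that $100(N+1)\leq L$.

\begin{lemma}\label{lem:ordertype}
The circuit has a satisfying assignment if and only if \eqref{eq:ordertype} is solvable. In every satisfying assignment, $x_1,\ldots,x_{2\nu}$ solve \eqref{eq:ordertype}.
\end{lemma}
\begin{proof}
Write $\eps:=\eps_m$, and suppose that all tests are passed. By \eqref{eq:test}, the tests (T1) give
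\[
\eps_i^2-\eps_{i+1}\leq C(\eps_{i+1}^2+\eps_i^4)\leq(\eps_{i+1}+\eps_i^2)/100 .
\]
Hence $\eps_{i+1}\geq\eps_i^2/2$ for all $i$, and in particular $\eps>0$. The tests (T2) give $z^2-2\eps^2\leq(z^2+\eps^2)/100$, so $|z|\leq2\eps$. The tests (T3) now give
\[
\Phi_j(x)\leq-\eps^3/2+C(2\eps)^4\leq(-0.5+0.16)\,\eps^3<0 .
\]

Conversely, let $x^*$ be an integer solution with $\|x^*\|\leq R$, so that $\Phi_j(x^*)\leq-1$ for all $j$. Set $\eps_{i+1}:=2\eps_i^2$ and $x:=\eps x^*/R$. The $\eps_i$ decrease, and $2\eps=(2\delta)^{2^m}\leq2^{-2^m}=R^{-4}$. We check the sufficient condition in \eqref{eq:test}. For (T1) it reads $-\eps_i^2\leq-5C\eps_i^4$, which is true. All inputs in (T2) and (T3) are at most $\eps$ in absolute value. So for (T2) it suffices that $-\eps^2\leq-C\eps^4$, which is true as well. For (T3) we have
\[
\Phi_j(x)+\eps\,\eps_{m+1}+C\eps^4\leq-\eps^2/R^2+3\eps^3\leq0 . \qedhere
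\]
\end{proof}

\begin{theorem}\label{thm:er}
For a multiset $V$ of $n$ voters on two parallel lines in the Euclidean plane, each of the following problems is \ER-hard:
\begin{enumerate}
\item[(i)] given $V$, $k$ and $\gamma$, decide whether $\Gamma_{k,1}(V)\geq\gamma$;
\item[(ii)] given $V$, $k$ and $\gamma$, decide whether $\Gamma_{k,k}(V)\geq\gamma$;
\item[(iii)] given $V$, $k$ and $\ell$, decide whether \PlP has a winning strategy.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply the construction of Section~\ref{sec:construction} to the circuit above, with $\tau=2\omega$. In polynomial time it produces $O(N^2)$ voters, counted with multiplicity, whose coordinates are rationals with $O(L)$ bits. By Lemmas~\ref{lem:simulation} and~\ref{lem:ordertype}, we have $\Gamma_{k,1}(V)\geq n-\tau$ if and only if the order type is realizable. This proves (i).

The outputs provide clusters of weight $\tau+1$, so Lemma~\ref{lem:padding} applies. For (ii) we take $M:=2k+1$ and $\ell:=k+M=2M-k-1$. For (iii) we take $M:=\lceil n/\tau\rceil+2k+2$ and $\ell:=2M-k-1$. Before padding, we enlarge a cluster of weight $\tau+1$ until $|V|=\lceil n/\tau\rceil\tau$. This does not change the $\tau$-safe strategies, because all of them occupy that cluster. Now $|V_M|=|V|+3M\tau=2\ell\tau$, so statement (c) of the lemma says that \PlP has a winning strategy.
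\end{proof}

\myremark
Some realizable simple order types need a grid of doubly exponential size~\cite{gps}. For the corresponding instances of (i), the displacements in any optimal strategy of \PlP include a realization. Such a strategy therefore has an irrational coordinate, or takes $2^{n^{\Omega(1)}}$ bits to write down as a list of fractions.

\section{A lower bound for fixed \texorpdfstring{$k$}{k}}\label{sec:eth}
When $k$ is fixed, we can only afford a circuit of constant size. The hardness must then come from a gadget in which a single point of \PlP selects one of many numbers. Our gadget uses only voters on the bottom line.

\mypara{Selector gadgets.}
Let $S=\{a_1<\cdots<a_m\}$ be a set of rationals, and let nodes $j$ and $j+1$ be inputs $y$ and $y'$, both with interval $[a_1,a_m]$. Let $\delta>0$ be a rational with $(m+1)\delta\leq\rho$ and $a_{i+1}-a_i\geq\delta$ for all $i$. Then the numbers $\zeta_i:=a_i-i\delta$ are non-decreasing. Assume that $\tau\geq2(m+1)\omega$.

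Put $c:=100j+50$ and $v_i:=c+i\delta$. The \emph{selector} for $S$ is a new site with base $c$, for which \PlP gets one more point. Its left and right clusters lie at $v_0$ and $v_{m+1}$, and both have weight $\tau+1-m\omega>\tau/2$. In addition we place \emph{light} clusters, of weight $\omega$, at $v_1,\ldots,v_m$ and at the points
\[
v_i^-:=v_i-25+\zeta_{i+1}/2\quad(1\leq i<m),\qquad
v_i^+:=v_i+25+\zeta_{i-1}/2\quad(1<i\leq m).
\]
The sequences $v_i^-$ and $v_i^+$ are increasing, and lie within $2\rho$ of $c-25$ and $c+25$, respectively. Each of the intervals $[v_i^-,v_i]$ and $[v_i,v_i^+]$ contains $m$ light clusters and one of $v_0,v_{m+1}$. So it contains exactly $\tau+1$ voters.

\begin{lemma}\label{lem:selector}
Add selectors for disjoint pairs of consecutive inputs to the construction of Section~\ref{sec:construction}, and let $k$ be the total number of sites.
\begin{enumerate}
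\item[(i)] If there is a $\tau$-safe strategy with $k$ points, then there is a satisfying assignment in which every selector has an element $a\in S$ with $y\geq a-\delta$ and $y'\leq a+\delta$.
\item[(ii)] If there is a satisfying assignment with $y=y'\in S$ for every selector, then there is a $\tau$-safe strategy with $k$ points.
\end{enumerate}
\end{lemma}
\begin{proof}
The proof of Lemma~\ref{lem:regular} applies unchanged. In a regular strategy, let $x$ be the displacement of a selector. Then $c-50+y$, $c+x$ and $c+50+y'$ are consecutive points of $P$. The two gaps between them contain only clusters of the selector and passive clusters of $y$ and $y'$. Moreover, $c+x$ is not the nearest point of any top voter. Hence Lemma~\ref{lem:gadgets} remains valid, and the proof of Lemma~\ref{lem:simulation} accounts for all points that win no cluster of a selector. By Observation~\ref{obs:basic},
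\begin{align}
\text{some point wins $v_i^-$ and $v_i$}\quad&\Longleftrightarrow\quad x>i\delta\ \text{ and }\ y<x+\zeta_{i+1},\label{eq:left}\\
\text{some point wins $v_i$ and $v_i^+$}\quad&\Longleftrightarrow\quad x<i\delta\ \text{ and }\ y'>x+\zeta_{i-1}.\label{eq:right}
\end{align}

(i) The displacements of the inputs form a satisfying assignment, as before. Since $0\leq x\leq(m+1)\delta$, an index $i\in\{1,\ldots,m\}$ minimizing $|x-i\delta|$ has $|x-i\delta|\leq\delta$. If $i=1$, then $y\geq a_i$ by the choice of its interval. If $i>1$, then $x>(i-1)\delta$. No point wins both $v_{i-1}^-$ and $v_{i-1}$, as it would win $\tau+1$ voters, so \eqref{eq:left} gives $y\geq x+\zeta_i\geq a_i-\delta$. In the same way, $y'\leq a_i$ if $i=m$, and otherwise \eqref{eq:right} with index $i+1$ gives $y'\leq x+\zeta_i\leq a_i+\delta$.

(ii) Take the strategy from Lemma~\ref{lem:simulation}, and give a selector with $y=y'=a_i$ the displacement $x:=i\delta$. Then $y=y'=x+\zeta_i$. As the $\zeta$'s are non-decreasing, the right-hand sides of \eqref{eq:left} and \eqref{eq:right} are false for every index.

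Let $q$ win a cluster of the selector. The clusters won by $q$ are consecutive and lie in one gap. If $q$ wins neither $v_0$ nor $v_{m+1}$, then it wins at most $m$ light clusters and one passive cluster. With the top voters this is at most $m\omega+\tau/2+1+4N\leq\tau$ voters.

If $q$ wins $v_0$, then it wins no passive cluster, by Observation~\ref{obs:basic}(iii). Let $i'$ be the largest index such that $q$ wins $v_{i'}$, so $0\leq i'<i$. If $i'=0$, then $q$ wins at most $m-1$ light clusters. If $i'>0$, then $q$ does not win $v_{i'}^-$, and again it wins at most $(m-1-i')+i'=m-1$ light clusters. So $q$ wins at most $\tau+1-\omega+4N=\tau$ voters. The case where $q$ wins $v_{m+1}$ is symmetric.
\end{proof}

\mypara{The reduction.}
We reduce from {\sc Subset Sum} with $\nu$ positive integers and a target, all smaller than $10^\nu$. The sparsification lemma~\cite{ipz} and the textbook reduction from {\sc 3-Sat}~\cite{clrs} show that, under ETH, there is a constant $c_3>0$ such that this problem cannot be solved in $O(2^{c_3\nu})$ time. We split the numbers into a constant number of groups, as in the lower bound for $k$-{\sc Sum} by P\u{a}tra\c{s}cu and Williams~\cite{pw}.

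Fix $k\geq40$, and let $\kappa$ be the power of two with $k/40<\kappa\leq k/20$. Implied constants may now depend on $k$. Form $\kappa$ groups of at most $\lceil\nu/\kappa\rceil$ numbers. Let $S_j$ be the set of subset sums of group $j$, with the target subtracted from the elements of $S_1$. The instance is solvable if and only if we can pick one element from each $S_j$ such that the sum is $0$. Let $U:=\nu10^\nu$, which bounds the absolute values of all these elements. Set
\[
L:=\max(L_0+1,600\kappa),\qquad D:=\log_2(2\kappa),\qquad
\theta:=\frac{s^D}{8D\Lambda U^2},\qquad \delta:=\frac{\theta}{4\kappa}.
\]

For each $j$ the circuit has consecutive inputs $y_j,y_j'$ with a selector for $\theta S_j$. This is allowed: the elements of $\theta S_j$ are at least $\theta\geq\delta$ apart, their absolute values are at most $\theta U\leq1/\Lambda$, and $(|S_j|+1)\delta\leq(2U+2)\delta\leq\theta U\leq\rho$. One more input is fixed to $-\theta/(2\kappa)$.

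The gates form two complete binary trees of depth $D$, with roots $F$ and $F'$. In each tree, $\kappa$ leaves are labeled by the fixed input. The other leaves are $y_1,\ldots,y_\kappa$ in the first tree, and $-y_1',\ldots,-y_\kappa'$ in the second. By Observation~\ref{obs:tree} with $\mu=\theta U$,
\begin{equation}\label{eq:sums}
\Big|s^{-D}F-\sum_jy_j+\frac\theta2\Big|\leq\frac\theta8
\qquad\text{and}\qquad
\Big|s^{-D}F'+\sum_jy_j'+\frac\theta2\Big|\leq\frac\theta8 .
\end{equation}
The circuit has $N=6\kappa-1$ nodes, so $100(N+1)\leq L$. We take $\tau:=2(2^{\lceil\nu/\kappa\rceil}+1)\omega$. The construction then has $15\kappa-5\leq k$ sites and $20\kappa-6\leq k$ top voters.

\begin{lemma}\label{lem:subsetsum}
There is a $\tau$-safe strategy with $15\kappa-5$ points if and only if the {\sc Subset Sum} instance is solvable.
\end{lemma}
\begin{proof}
If $b_j\in S_j$ and $\sum_jb_j=0$, set $y_j=y_j':=\theta b_j$. Then $F,F'<0$ by \eqref{eq:sums}, and Lemma~\ref{lem:selector}(ii) gives the strategy.

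Conversely, Lemma~\ref{lem:selector}(i) gives a satisfying assignment and elements $b_j\in S_j$ with $y_j\geq\theta b_j-\delta$ and $y_j'\leq\theta b_j+\delta$. By \eqref{eq:sums} we have $\sum_jy_j\leq5\theta/8$ and $\sum_jy_j'\geq-5\theta/8$. Since $\kappa\delta=\theta/4$, it follows that $|\sum_jb_j|\leq7/8$. This sum is an integer, so it is $0$.
\end{proof}

By Lemma~\ref{lem:padding} we can raise the number of points of \PlP to exactly $k$ without adding top voters. The resulting instance has $n=\Theta(2^{\nu/\kappa})=O(2^{40\nu/k})$ voters, with coordinates of $O(\nu)=O(\log n)$ bits, and it is constructed in $n\cdot\nu^{O(1)}$ time. For $k\geq80/c_3$, an algorithm computing $\Gamma_{k,1}(V)$ in $O(n^{c_3k/40})$ time would therefore solve {\sc Subset Sum} in $O(2^{c_3\nu})$ time. We have proved the following theorem.

\begin{theorem}\label{thm:eth}
Assume ETH. There is a constant $c>0$ such that, for every sufficiently large fixed $k$, no algorithm computes $\Gamma_{k,1}(V)$ in $O(n^{ck})$ time for multisets $V$ of $n$ voters in the Euclidean plane. This holds even if all but at most $k$ voters lie on one line, the others lie on a parallel line, and the coordinates have $O_k(\log n)$ bits.
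\end{theorem}

\section{Containment in \texorpdfstring{$\exists\Reals$}{ER} for a fixed number of parallel lines}\label{sec:containment}
Suppose that the voters lie on $m$ parallel lines, which we regard as horizontal. The universal quantifier over the strategies of \PlQ can then be replaced by a computation.

\begin{lemma}\label{lem:reply}
Let $k,\ell\leq n$. Given $P$, the maximum number of voters that \PlQ can win with $\ell$ points can be computed in $n^{O(m)}$ time on a real RAM.
\end{lemma}
\begin{proof}
Sort the voters on each line from left to right. A \emph{prefix} is a subset of $V$ consisting of an initial part, possibly empty, of each of the $m$ sorted lists. There are at most $(n+1)^m$ prefixes. For $X\subseteq V$, let $\mathrm{best}(X)$ be the maximum number of voters of $X$ won by a single point. It can be read off from the realizable sign conditions of the at most $n$ bivariate quadratic polynomials that define the disks $D_v$. These can be listed with polynomially many arithmetic operations and comparisons~\cite{bpr}.

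We claim that the optimum for \PlQ is the maximum of $\sum_{j=1}^\ell\mathrm{best}(X_j\setminus X_{j-1})$ over all chains of prefixes $\emptyset=X_0\subseteq\cdots\subseteq X_\ell=V$. She can win at least any such sum, because the sets $X_j\setminus X_{j-1}$ are disjoint. For the other direction, let $q_1,\ldots,q_\ell$ be an optimal reply, sorted by $x$-coordinate. Assign each voter to its nearest $q_j$, taking the smallest index in case of a tie. For $i<j$, the function $\dist(v,q_i)^2-\dist(v,q_j)^2$ is non-decreasing as $v$ moves to the right along a horizontal line. So the assigned indices are non-decreasing along each line, and the voters assigned to $q_1,\ldots,q_j$ form a prefix $X_j$. Every voter won by \PlQ is won by the point it is assigned to, which proves the claim.

The best chain is found by dynamic programming over the pairs $(j,X_j)$.
\end{proof}

Erickson~\etal~\cite{ehm} showed that a problem lies in \ER if its yes-instances have a witness of polynomially many real numbers that can be verified in polynomial time on a real RAM. We may assume $k,\ell\leq n$, since neither player gains from having more than $n$ points. Our witness consists of $P$ and the direction of the lines, and we verify it using Lemma~\ref{lem:reply}. Together with Theorem~\ref{thm:er} this gives our final result.

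\begin{theorem}\label{thm:member}
For every fixed $m\geq2$, deciding whether $\Gamma_{k,\ell}(V)\geq\gamma$ is \ER-complete for multisets $V$ contained in $m$ parallel lines of the Euclidean plane, when $k$, $\ell$ and $\gamma$ are part of the input. It remains \ER-complete under any one of the restrictions $\ell=1$, $\ell=k$, or $\gamma=n/2$.
\end{theorem}

\section{Concluding remarks}
The polynomial-time algorithm of De Berg~\etal for one line cannot be extended to two parallel lines unless $\mathrm{P}=\ER$. In the other direction, their $\Sigma_2^P$-hardness result cannot be extended to a fixed number of parallel lines unless $\Sigma_2^P\subseteq\ER$. For $\ell=1$, the exponent of their planar algorithm is optimal up to a constant factor under ETH.

Our instances contain coinciding voters, and the two lines are far apart compared with the spacing of the sites. We do not know whether either feature is needed. Our \ER-hardness proof also puts an unbounded number of voters on the second line. It would be interesting to know whether the game can be solved in polynomial time, for unbounded $k$, when only one voter lies off the line.

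\begin{thebibliography}{99}\small
\bibitem{ahn} H.-K. Ahn, S.-W. Cheng, O. Cheong, M. Golin, and R. van Oostrum. Competitive facility location: the Voronoi game. \emph{Theoret. Comput. Sci.} 310:457--467, 2004.
\bibitem{banik} A. Banik, B. B. Bhattacharya, and S. Das. Optimal strategies for the one-round discrete Voronoi game on a line. \emph{J. Comb. Optim.} 26:655--669, 2013.
\bibitem{banik-nets} A. Banik, J.-L. De Carufel, A. Maheshwari, and M. Smid. Discrete Voronoi games and $\eps$-nets, in two and three dimensions. \emph{Comput. Geom.} 55:41--58, 2016.
\bibitem{bpr} S. Basu, R. Pollack, and M.-F. Roy. On the combinatorial and algebraic complexity of quantifier elimination. \emph{J. ACM} 43:1002--1045, 1996.
\bibitem{bkm} M. de Berg, S. Kisfaludi-Bak, and M. Mehr. On one-round discrete Voronoi games. In \emph{Proc. ISAAC}, LIPIcs 149, 37:1--37:17, 2019. arXiv:1902.09234.
\bibitem{bw} M. de Berg and G. van Wordragen. Improved bounds for discrete Voronoi games. arXiv:2602.16518, 2026. Preliminary version in \emph{Proc. WADS}, 2023.
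\bibitem{bcr} J. Bochnak, M. Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{cheong} O. Cheong, S. Har-Peled, N. Linial, and J. Matou\v{s}ek. The one-round Voronoi game. \emph{Discrete Comput. Geom.} 31:125--138, 2004.
\bibitem{clrs} T. H. Cormen, C. E. Leiserson, R. L. Rivest, and C. Stein. \emph{Introduction to Algorithms}, 3rd edition, Section 34.5.5. MIT Press, 2009.
\bibitem{davydov} I. Davydov, Y. Kochetov, and A. Plyasunov. On the complexity of the $(r|p)$-centroid problem in the plane. \emph{TOP} 22:614--624, 2014.
\bibitem{ehm} J. Erickson, I. van der Hoog, and T. Miltzow. Smoothing the gap between NP and $\exists\Reals$. In \emph{Proc. FOCS}, 2020.
\bibitem{gps} J. E. Goodman, R. Pollack, and B. Sturmfels. Coordinate representation of order types requires exponential storage. In \emph{Proc. STOC}, 405--410, 1989.
\bibitem{hakimi} S. L. Hakimi. On locating new facilities in a competitive environment. \emph{European J. Oper. Res.} 12:29--35, 1983.
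\bibitem{ipz} R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.} 63:512--530, 2001.
\bibitem{lazar} A. Lazar and A. Tamir. Improved algorithms for some competitive location centroid problems on paths, trees and graphs. \emph{Algorithmica} 66:615--640, 2013.
\bibitem{maharaj} T. Maharaj. The facility advantage in the one-round discrete Voronoi game on a line. arXiv:2609.24936, 2026.
\bibitem{matousek} J. Matou\v{s}ek. Intersection graphs of segments and $\exists\Reals$. arXiv:1406.2636, 2014.
\bibitem{ms} T. Miltzow and R. F. Schmiermann. On classifying continuous constraint satisfaction problems. arXiv:2106.02397, 2021.
\bibitem{mnev} N. E. Mn\"ev. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In \emph{Topology and Geometry: Rohlin Seminar}, Lecture Notes in Math. 1346, 527--543, 1988.
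\bibitem{pw} M. P\u{a}tra\c{s}cu and R. Williams. On the possibility of faster SAT algorithms. In \emph{Proc. SODA}, 1065--1075, 2010.
\bibitem{compendium} M. Schaefer, J. Cardinal, and T. Miltzow. The existential theory of the reals as a complexity class: a compendium. arXiv:2407.18006, 2024.
\bibitem{shor} P. W. Shor. Stretchability of pseudolines is NP-hard. In \emph{Applied Geometry and Discrete Mathematics}, DIMACS Series 4, 531--554, 1991.
\bibitem{spoerhase} J. Spoerhase and H.-C. Wirth. $(r,p)$-centroid problems on paths and trees. \emph{Theoret. Comput. Sci.} 410:5128--5137, 2009.
\end{thebibliography}

\end{document}
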